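\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ibar}{\overline{I}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Minimax Regret Treatment Choice with Partial Identification:\\ A Short Proof of Multiplicity and Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Montiel Olea, Qiu, and Stoye showed that a Gaussian treatment choice problem with a wide identified set has infinitely many minimax regret rules, and that monotone rules based on the optimal index must randomize to be among them. I prove their theorem, with its exact width condition, from two lemmas in one-variable calculus. The first turns any optimal rule into a supporting hyperplane of the identified set. The second bounds the probability of a wrong decision by an exponential, which cancels against an exponential bound on the cost of that decision. The argument also recovers their least randomizing rule and extends to all symmetric log-concave random thresholds.

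\medskip
\noindent{\scshape Keywords:} minimax regret, treatment choice, partial identification, randomized rules.
\end{abstract}

\section{Introduction}

Suppose that the evidence on a proposed policy is noisy, and that even without noise it would only bound the policy's effect. How should a planner who minimizes worst-case regret act on it? \citet*[henceforth MQS]{MQS} give a surprising answer for Gaussian data and a convex, centrosymmetric parameter space. Once the bounds are far enough apart, infinitely many decision rules are optimal. Yet no deterministic monotone function of the optimal linear index is among them and, if the bounds are differentiable at the origin, no linear threshold rule is either.

This is their Theorem 3, the central result of their paper and the basis of its later refinements.\footnote{Numbering refers to the June 2025 version. Their Theorems 1 and 2, on admissibility and maximin welfare, are logically separate and already have short proofs. See Remark \ref{rem:admissible} for the first.} Its proof runs through eight auxiliary lemmas. It also draws on the solution of a scalar minimax problem by \citet{Stoye}, an existence theorem for supergradients, and the nonsmooth calculus of \citet{Clarke}. This paper gives a proof with two elementary lemmas and none of these outside results.

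{\scshape Main Results:} Theorem \ref{thm:main} is the theorem of MQS. Its proof rests on two observations.

\emph{Optimal rules supply supporting hyperplanes.} For any optimal rule, the gradient at the origin of the probability of adopting the policy is, up to a known constant, a supergradient of the upper bound on the policy's effect (Lemma \ref{lem:slope}). Applied to the rule that the theorem assumes to exist, this produces the supporting hyperplane needed to construct others. Applied to a threshold rule, it produces a hyperplane that is too steep. Both impossibility claims follow from this one comparison.

\emph{Two exponentials cancel.} Regret is the cost of a wrong decision times its probability. The hyperplane bounds the cost by $Ke^{\alpha x}$, where $x$ is the mean of the standardized index. For the rules of interest, the probability is at most $e^{-\alpha x}/2$ (Lemma \ref{lem:exp}). The product $K/2$ is the minimax value, so the shape of the regret function never has to be studied.

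{\scshape Applications:} The first observation gives a one-paragraph proof of MQS's Theorem 4 on the least randomizing rule (Theorem \ref{thm:least}). The second shows that every symmetric log-concave distribution, suitably scaled, can serve as an optimal random threshold (Proposition \ref{prop:logconcave}). The evidence aggregation problem of \citet{IK} serves as an illustration.

\textbf{Related literature.} \citet{Manski} solved the minimax regret problem with known bounds, and the lower bound $K/2$ is its symmetric case. The probit rule below is due to \citet{Stoye} for a scalar signal and to \citet{Yata} in general. The piecewise linear rule is due to MQS. \citet{AF} find rules of the same two forms in a robust Bayes problem. \citet{QS} review the scalar case and refer to \citet{Stoye} and MQS for proofs, and \citet*{MQSlocal} obtain the Gaussian problem as a limit experiment. The original proof of MQS is the only earlier proof of the full theorem that I know.

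Two ideas are taken from that proof: replacing the identified set by a linear outer bound, and testing candidate rules by a first-order condition at the origin. Lemma \ref{lem:exp} is a special case of the preservation of log-concavity under integration \citep{Prekopa}, and my direct proof of it is an elementary instance of the variation diminishing property \citep{Karlin}. What I add is the cancellation of exponentials, and the use of a single first-order condition, valid for all rules, both to construct the linear bound and to exclude threshold rules.

Section \ref{sec:framework} fixes notation, Section \ref{sec:main} states and explains the results, Section \ref{sec:further} gives the extension, and Section \ref{sec:conclusion} concludes. The proofs are in Appendix \ref{app:proofs} and the two lemmas in Appendix \ref{app:lemmas}.

\section{Notation and Framework}\label{sec:framework}

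The setting is that of MQS. Treating a share $a\in[0,1]$ of the population in state $\theta\in\Theta$ yields welfare $W(0,\theta)+aU(\theta)$, where $U(\theta)$ is the \emph{welfare contrast}. The planner sees
\begin{equation}\label{eq:model}
Y\sim N(m(\theta),\Sigma),\qquad Y\in\R^n,
\end{equation}
with $\Sigma$ known and positive definite. Write $\|w\|_\Sigma:=\sqrt{w^\top\Sigma w}$, and let $\Phi$ and $\phi$ be the standard normal c.d.f.\ and density.

\begin{assumption}\label{asm:convex}
$\Theta$ is a nonempty convex subset of a vector space with $\Theta=-\Theta$, and the maps $m$ and $U$ are linear.
\end{assumption}

For $\mu\in M:=m(\Theta)$, let $\Ibar(\mu)$ and $\underline{I}(\mu)$ be the supremum and infimum of the identified set $\{U(\theta):\theta\in\Theta,\ m(\theta)=\mu\}$. Put
\[
K:=\Ibar(\zero),\qquad
\partial\Ibar(\zero):=\{v\in\R^n: U(\theta)\le K+v^\top m(\theta)\text{ for all }\theta\in\Theta\}.
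\]
The elements of $\partial\Ibar(\zero)$ are the supergradients of $\Ibar$ at the origin. Only their definition will be used.

\begin{defn}\label{def:partial}
Partial identification is \emph{nontrivial} if $\underline{I}(\mu)<0<\Ibar(\mu)$ throughout some nonempty open subset $\mathcal{O}$ of $\R^n$ contained in $M$.
\end{defn}

A \emph{decision rule} is a measurable map $d:\R^n\to[0,1]$. It is \emph{randomized} if $0<d<1$ on a set of positive Lebesgue measure. Its \emph{adoption probability} $p_d(\mu):=\E_\mu[d(Y)]$ is the convolution of a bounded function with a Gaussian density, so it is smooth on $\R^n$ and can be differentiated under the integral sign. Its expected regret is
\begin{equation}\label{eq:regret}
\begin{split}
R(d,\theta)&:=U(\theta)\bigl[\mathbf{1}\{U(\theta)\ge0\}-p_d(m(\theta))\bigr]\\
&\phantom{:}=\max\bigl\{U(\theta)\,[1-p_d(m(\theta))],\ -U(\theta)\,p_d(m(\theta))\bigr\}.
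\end{split}
\end{equation}
A rule is \emph{minimax regret (MMR) optimal} if it minimizes $\sup_{\theta\in\Theta}R(d,\theta)$ over all rules. Rules that agree almost everywhere have the same regret and are counted as one.

\medskip
\noindent{\scshape Running Example:} Independent experiments at sites with covariates $z_1,\dots,z_n$ inform a decision at a site with covariates $z_0$ \citep{IK}. These points of Euclidean space are distinct, and $z_1$ is the unique nearest neighbor of $z_0$. Here $\Theta$ is the set of $C$-Lipschitz functions for a given $C>0$, $Y_i\sim N(\theta(z_i),\sigma_i^2)$, and $U(\theta)=\theta(z_0)$. Assumption \ref{asm:convex} holds. \hfill$\square$

\section{Main Results}\label{sec:main}

\subsection{Optimal Rules Are Many, and Monotone Ones Randomize}

MQS suppose that some MMR optimal rule $d^*$ is a function of $(w^*)^\top Y$, for a unit vector $w^*$, and satisfies
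\begin{equation}\label{eq:origin}
p_{d^*}(\zero)=\tfrac12,\qquad
\sup_{\theta\in\Theta}R(d^*,\theta)=\sup_{\theta\in\Theta:\,m(\theta)=\zero}R(d^*,\theta).
\end{equation}
Let $\sigma:=\|w^*\|_\Sigma$, and let $S:=\{s\in\R: sw^*\in\partial\Ibar(\zero)\}$ be the set of supporting slopes along $w^*$. Their requirement that $\Ibar(\zero)$ be large enough is
\begin{equation}\label{eq:wide}
K>\sqrt{\pi/2}\;\sigma\,|s|\qquad\text{for every }s\in S.
\end{equation}
Remark \ref{rem:same} checks that this is exactly the condition specified in their proof.

\begin{thm}[MQS, Theorem 3]\label{thm:main}
Let Assumption \ref{asm:convex} hold and let partial identification be nontrivial. Let $d^*$ be an MMR optimal rule that is a function of $(w^*)^\top Y$ and satisfies \eqref{eq:origin}. Assume that $\Ibar(\mu)>\Ibar(\zero)$ for some $\mu\in M$ and that \eqref{eq:wide} holds. Then:
\begin{itemize}
\item[(i)] The set of MMR optimal rules is infinite.
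\item[(ii)] Every MMR optimal rule that is a monotone function of $(w^*)^\top Y$ is randomized.
\item[(iii)] When $\Ibar$ is differentiable at $\zero$, the rule $\mathbf{1}\{w^\top Y\ge c\}$ fails to be MMR optimal for every $w\in\R^n$ and $c\in[-\infty,\infty]$.
\end{itemize}
\end{thm}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The argument is as follows. By \eqref{eq:origin}, the minimax value is $K/2$. Every rule incurs at least this much worst-case regret at $m(\theta)=\zero$, so an optimal rule cannot let regret rise as $m(\theta)$ leaves the origin. Differentiating along line segments in $\Theta$ turns this into
\[
p_d(\zero)=\tfrac12,\qquad 2K\nabla p_d(\zero)\in\partial\Ibar(\zero).
\]
For a threshold rule, this vector has $\|\cdot\|_\Sigma$-length $K\sqrt{2/\pi}$, which \eqref{eq:wide} forbids in the direction $w^*$. That gives (ii). For $d^*$, it is a supergradient in the direction $w^*$. Under differentiability there is no other, which gives (iii).

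The same supergradient gives (i). Write $x:=(w^*)^\top m(\theta)/\sigma$. A supporting slope $s$ yields $U(\theta)\le K(1+\alpha x)\le Ke^{\alpha x}$ with $\alpha=\sigma s/K$. A rule that rejects the policy with probability at most $e^{-\alpha x}/2$ therefore satisfies
\[
U(\theta)\,[1-p_d(m(\theta))]\ \le\ Ke^{\alpha x}\cdot\tfrac12e^{-\alpha x}\ =\ K/2,
\]
and mistaken adoption is symmetric. A single lemma verifies the probability bound for two different rules.

To describe these rules, choose the sign of $w^*$ so that $S\subset(0,\infty)$ and put $s^*:=\max S$; the proof shows that this is possible. They are
\begin{equation}\label{eq:rules}
d_{\mathrm{RT}}(Y):=\Phi\bigl((w^*)^\top Y/\tilde\sigma\bigr),\qquad
d_{\mathrm{linear}}(Y):=L\bigl((w^*)^\top Y\bigr),
\end{equation}
where $L$ is the c.d.f.\ of the uniform distribution on $[-\rho^*,\rho^*]$ and the positive constants $\tilde\sigma$ and $\rho^*$ solve
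\begin{equation}\label{eq:constants}
\tilde\sigma^2=\frac{2K^2}{\pi(s^*)^2}-\sigma^2,\qquad
\frac{s^*\rho^*}{K}=2\Phi(\rho^*/\sigma)-1.
\end{equation}
These are the same two rules that MQS exhibit.

\begin{rem}[The width condition is unchanged]\label{rem:same}
MQS work with $\overline{k}(\gamma):=\sup\{U(\theta):\theta\in\Theta,\ (w^*)^\top m(\theta)=\gamma\}$. They take its largest supergradient $s_{w^*}(0)$ at zero, normalized to be nonnegative, and require $K>\sqrt{\pi/2}\,\sigma s_{w^*}(0)$. Step 1 of Appendix \ref{app:main}, which does not use \eqref{eq:wide}, shows that $S$ is a nonempty closed interval that excludes $0$. Any $s\in S$ gives $\overline{k}(0)\le K$, and the reverse inequality holds by definition. Hence $S$ is precisely the set of supergradients of $\overline{k}$ at zero. Under their normalization $S\subset(0,\infty)$ and $s_{w^*}(0)=\max S$, so their condition is \eqref{eq:wide}.
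\end{rem}

\noindent{\scshape Running Example---Continued:} With $k:=C\|z_1-z_0\|$, the Lipschitz condition gives $U(\theta)\le k+\theta(z_1)$. For $\mu$ near $\zero$, the function $\theta(z)=\min_{i\ge1}\{\mu_i+C\|z-z_i\|\}$ has $m(\theta)=\mu$ and attains this bound. Thus $\Ibar(\mu)=\mu_1+k$ and, by symmetry, $\underline{I}(\mu)=\mu_1-k$ near $\zero$. For $w^*=(1,0,\dots,0)^\top$ we get $K=k$ and $S=\{1\}$, and \eqref{eq:wide} reads $k>\sqrt{\pi/2}\,\sigma_1$. Step 2 of the proof needs only this supporting slope, so either rule that it constructs can play the role of $d^*$. This recovers parts (iii) and (iv) of MQS's Proposition 1. \hfill$\square$

\subsection{The Piecewise Linear Rule Randomizes Least}

Let $\mathcal{F}$ be the set of c.d.f.s that satisfy $F(-t)=1-F(t)$ and are concave on $[0,\infty)$. For $F\in\mathcal{F}$, put $b(F):=\inf\{t:F(t)=1\}$, with $\inf\emptyset=\infty$. The rule $F((w^*)^\top Y)$ randomizes when the index lies in $(-b(F),b(F))$.

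\begin{thm}[MQS, Theorem 4]\label{thm:least}
Maintain the hypotheses of Theorem \ref{thm:main} and the above sign convention for $w^*$. If $F\in\mathcal{F}$ and $F((w^*)^\top Y)$ is MMR optimal, then $b(F)\ge\rho^*$, and $b(F)=\rho^*$ exactly when $F=L$.
\end{thm}

\begin{proof}
See Appendix \ref{app:least}.
\end{proof}

The reason is that $d_{\mathrm{linear}}$ already produces the steepest supporting slope $s^*$. Any other member of $\mathcal{F}$ with $b(F)\le\rho^*$ would produce a steeper one.

\section{Further Applications}\label{sec:further}

The rules in \eqref{eq:rules} compare the index with a normal or a uniform random threshold. Neither distribution is special. To show this, I use one outside result, which plays no role in Theorems \ref{thm:main} and \ref{thm:least}: if $h$ is a log-concave function on $\R^2$, then $x\mapsto\int h(x,t)\,dt$ is log-concave \citep[Theorem 6]{Prekopa}.

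\begin{prop}\label{prop:logconcave}
Let Assumption \ref{asm:convex} hold with $0<K<\infty$, and let $v\in\partial\Ibar(\zero)$ satisfy $0<\|v\|_\Sigma<K\sqrt{2/\pi}$. Let $F$ be a c.d.f.\ with an even, log-concave density $f$. Then a unique $\lambda>0$ solves $2\int\phi(\lambda t)f(t)\,dt=\|v\|_\Sigma/K$, and the rule $F\bigl(v^\top Y/(\lambda\|v\|_\Sigma)\bigr)$ is MMR optimal.
\end{prop}

\begin{proof}
See Appendix \ref{app:logconcave}.
\end{proof}

For instance, a suitably scaled logit rule is optimal. The proposition does not presuppose that an optimal rule exists.

\begin{rem}[Admissibility]\label{rem:admissible}
For completeness, MQS's Theorem 1 can also be read off the adoption probability. It says that no rule is dominated in expected welfare when partial identification is nontrivial. Suppose $d'$ does at least as well as $d$ in every state, so that $U(\theta)\,(p_{d'}-p_d)(m(\theta))\ge0$ for all $\theta$. Each $\mu\in\mathcal{O}$ is compatible with both signs of $U$, so $p_{d'}=p_d$ on $\mathcal{O}$. The formula $p_d(\mu)=e^{-\mu^\top\Sigma^{-1}\mu/2}\,\E_{\zero}[d(Y)e^{\mu^\top\Sigma^{-1}Y}]$ shows that adoption probabilities are real analytic on $\R^n$. Hence $p_{d'}=p_d$ everywhere, and $d'$ is never strictly better. This is the argument of MQS, with completeness of the Gaussian family replaced by the standard analyticity step that underlies it.
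\end{rem}

\section{Conclusion}\label{sec:conclusion}

When the identified set is wide, an optimal rule must have the right level and slope of adoption probability at the origin. For symmetric log-concave random thresholds, these local requirements are also sufficient. Many distributions can be scaled to meet them, which explains multiplicity. A deterministic threshold on the optimal index is too steep to meet them, which explains randomization.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent{\scshape Step 1} (A supporting slope): We have $K<\infty$ because $\Ibar(\mu)>K$ for some $\mu$. By Definition \ref{def:partial}, there are states with $m(\theta_1)=m(\theta_2)$ and $U(\theta_1)>0>U(\theta_2)$. The state $(\theta_1-\theta_2)/2\in\Theta$ then shows that $K>0$. By \eqref{eq:origin} and Lemma \ref{lem:slope}(i), the minimax value is $K/2$. So Lemma \ref{lem:slope}(ii) applies to every MMR optimal rule.

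Since $p_{d^*}(\mu)$ depends only on $(w^*)^\top\mu$, its gradient is a multiple of $w^*$. Hence $S$ is nonempty. It is a closed interval, being defined by weak linear inequalities, and $0\notin S$ because $\Ibar(\mu)>K$ for some $\mu$. The theorem is unaffected by replacing $w^*$ with $-w^*$, so we may assume $S\subset(0,\infty)$.

\medskip
\noindent{\scshape Step 2} (Part (i)): By \eqref{eq:wide}, $s^*=\max S$ exists and $\alpha:=\sigma s^*/K$ lies in $(0,\sqrt{2/\pi})$. Let $X:=(w^*)^\top Y/\sigma\sim N(x,1)$, where $x=(w^*)^\top m(\theta)/\sigma$. The inequality defining $s^*\in S$, applied at $\theta$ and at $-\theta$, gives
\[
U(\theta)\le K(1+\alpha x)\le Ke^{\alpha x},\qquad
-U(\theta)\le K(1-\alpha x)\le Ke^{-\alpha x}.
\]
By \eqref{eq:regret}, a rule thus has regret at most $K/2$ in every state, and is MMR optimal by Lemma \ref{lem:slope}(i), if its adoption probability is a function $g(x)$ with
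\begin{equation}\label{eq:target}
g(x)\le\tfrac12e^{\alpha x}\quad\text{and}\quad 1-g(x)=g(-x)\qquad\text{for all }x\in\R.
\end{equation}

Take $G_r$ and $\alpha_r=\int_{-1}^1\phi(rt)\,dt$ from Lemma \ref{lem:exp}. As $r$ runs over $[0,\infty)$, $\alpha_r$ decreases continuously and strictly from $\alpha_0=\sqrt{2/\pi}$ to $0$. So $\alpha_r=\alpha$ for a unique $r>0$. Also let $\tau:=\sqrt{\alpha_0^2/\alpha^2-1}>0$. If $T$ has c.d.f.\ $F$ and is independent of $X$, the rule $F(X)$ has adoption probability $\Pr(T\le X)$. This equals
\[
G_r(x)\quad\text{if }T\sim\mathrm{Unif}[-r,r],\qquad
\Phi\Bigl(\frac{x}{\sqrt{1+\tau^2}}\Bigr)=G_0\Bigl(\frac{\alpha x}{\alpha_0}\Bigr)\quad\text{if }T\sim N(0,\tau^2).
\]
By Lemma \ref{lem:exp}, both functions satisfy \eqref{eq:target}, so both rules are MMR optimal. They are the rules in \eqref{eq:rules}--\eqref{eq:constants}, with $\rho^*=\sigma r$ and $\tilde\sigma=\sigma\tau$. They differ whenever $X>r$, and regret is affine in the rule. Their convex combinations therefore form a continuum of distinct MMR optimal rules.

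\medskip
\noindent{\scshape Step 3} (Parts (ii) and (iii)): Suppose $d=\mathbf{1}\{w^\top Y\ge c\}$ is MMR optimal. Lemma \ref{lem:slope}(ii) gives $p_d(\zero)=1/2$, which forces $w\ne\zero$ and $c=0$. Then $p_d(\mu)=\Phi(w^\top\mu/\|w\|_\Sigma)$, and the same lemma gives
\[
v:=K\sqrt{2/\pi}\;\frac{w}{\|w\|_\Sigma}\in\partial\Ibar(\zero).
\]
If $v=sw^*$, then $s\in S$ and $\sigma|s|=\|v\|_\Sigma=K\sqrt{2/\pi}$, contrary to \eqref{eq:wide}. So $v$ is not a multiple of $w^*$. Each part now follows by contradiction.

For (ii), a nonrandomized monotone function of $(w^*)^\top Y$ agrees almost everywhere with a threshold rule that has $w=\pm w^*$. This makes $v$ a multiple of $w^*$.

For (iii), $M$ is convex and symmetric, so it contains the neighborhood $(\mathcal{O}-\mathcal{O})/2$ of $\zero$. For any $v'\in\partial\Ibar(\zero)$, the function $\Ibar(\mu)-(v')^\top\mu$ thus has an interior maximum at $\zero$, and $v'=\nabla\Ibar(\zero)$. Hence $v=\nabla\Ibar(\zero)=s^*w^*$, again a multiple of $w^*$. \qed

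\subsection{Proof of Theorem \ref{thm:least}}\label{app:least}

Since $b(L)=\rho^*$, it suffices to show that $b(F)\le\rho^*$ implies $F=L$. In that case $F(0)=1/2$ and $F(\rho^*)=1$, so concavity gives $F\ge L$ on $[0,\infty)$. By symmetry, $t\,[F(t)-L(t)]\ge0$ for all $t$. Write $Z:=(w^*)^\top Y$. Differentiating the normal density shows that the rule $d=F(Z)$ has
\[
2K\nabla p_d(\zero)=s_F\,w^*,\qquad s_F:=2K\sigma^{-2}\,\E_{\zero}[ZF(Z)].
\]
Lemma \ref{lem:slope}(ii) gives $s_F\in S$, so $s_F\le s^*$. On the other hand, Step 2 above gives $s_L=2KG_r'(0)/\sigma=K\alpha/\sigma=s^*$. The nonnegative variable $Z\,[F(Z)-L(Z)]$ therefore has nonpositive mean. Hence $F=L$ almost everywhere, and everywhere by right continuity. \qed

\subsection{Proof of Proposition \ref{prop:logconcave}}\label{app:logconcave}

Let $\alpha:=\|v\|_\Sigma/K$ and $x:=v^\top m(\theta)/\|v\|_\Sigma$, so that $\pm U(\theta)\le K(1\pm\alpha x)\le Ke^{\pm\alpha x}$. The map $\lambda\mapsto2\int\phi(\lambda t)f(t)\,dt$ decreases continuously and strictly from $\sqrt{2/\pi}$ to $0$, so it equals $\alpha$ at a unique $\lambda>0$. The stated rule has adoption probability $g(x)=\int\Phi(x-\lambda t)f(t)\,dt$. Because $f$ is even, $1-g(x)=g(-x)$; also $g(0)=1/2$ and $g'(0)=\alpha/2$. Pr\'ekopa's theorem, applied first to $\mathbf{1}\{t\le x\}\phi(t)$ and then to $\Phi(x-\lambda t)f(t)$, shows that $\Phi$ and $g$ are log-concave. So $\log g$ lies below its tangent at zero, which gives \eqref{eq:target}. The rule's regret is thus at most $K/2$, and by Lemma \ref{lem:slope}(i) no rule does better. \qed

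\section{Lemmas for Theorem \ref{thm:main}}\label{app:lemmas}

\begin{lem}\label{lem:slope}
Let Assumption \ref{asm:convex} hold with $0<K<\infty$, and let $d$ be any rule.
\begin{itemize}
\item[(i)] $\sup_{\theta\in\Theta:\,m(\theta)=\zero}R(d,\theta)=K\max\{p_d(\zero),1-p_d(\zero)\}\ge K/2$.
\item[(ii)] If $\sup_{\theta\in\Theta}R(d,\theta)\le K/2$, then $p_d(\zero)=1/2$ and $2K\nabla p_d(\zero)\in\partial\Ibar(\zero)$.
\end{itemize}
\end{lem}

\begin{proof}
The identified set at $\zero$ is symmetric and has supremum $K$. With \eqref{eq:regret}, this gives (i), and (i) gives the first claim of (ii).

For the second claim, fix $\theta\in\Theta$ and $t\in[0,1]$. If $\theta_0\in\Theta$ has $m(\theta_0)=\zero$, the state $(1-t)\theta_0+t\theta\in\Theta$ has mean $t\,m(\theta)$ and regret at most $K/2$. Keeping the first term of the maximum in \eqref{eq:regret} and letting $U(\theta_0)$ approach $K$, we obtain
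\[
\bigl[(1-t)K+tU(\theta)\bigr]\,\bigl[1-p_d(t\,m(\theta))\bigr]\le K/2 .
\]
Equality holds at $t=0$, so the derivative of the left side at $t=0$ is nonpositive:
\[
\tfrac12\,[U(\theta)-K]-K\,\nabla p_d(\zero)^\top m(\theta)\le0 .
\]
That is, $U(\theta)\le K+2K\nabla p_d(\zero)^\top m(\theta)$.
\end{proof}

\begin{lem}\label{lem:exp}
For $r\ge0$, let $G_r(x):=\frac12\int_{-1}^1\Phi(x+rt)\,dt$ and $\alpha_r:=2G_r'(0)=\int_{-1}^1\phi(rt)\,dt$. Then, for all $x\in\R$,
\[
1-G_r(x)=G_r(-x)\qquad\text{and}\qquad G_r(x)\le\tfrac12e^{\alpha_rx}.
\]
\end{lem}

\begin{proof}
The identity follows from $1-\Phi(x)=\Phi(-x)$, and it gives $G_r(0)=1/2$.

Let $u:=\phi-\alpha_r\Phi$. Since $u'(x)=-(x+\alpha_r)\phi(x)$, the function $u$ rises strictly from $u(-\infty)=0$ and then falls strictly to $u(\infty)=-\alpha_r<0$. So $u$ is positive to the left of some point $x_0$ and negative to its right.

The function $H:=G_r'-\alpha_rG_r$ likewise has exactly one zero, where it passes from positive to negative. If $r=0$, this holds because $H=u$. If $r>0$, then $H(x)=\frac1{2r}\int_{x-r}^{x+r}u$ is positive for $x\le x_0-r$ and negative for $x\ge x_0+r$, while in between $2rH'(x)=u(x+r)-u(x-r)<0$.

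By the definition of $\alpha_r$, that zero is $x=0$. The function $e^{-\alpha_rx}G_r(x)$, whose derivative is $e^{-\alpha_rx}H(x)$, is therefore largest at $x=0$, where it equals $1/2$.
\end{proof}

\end{document}
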